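# On the Convergence of the Coordinate Descent Method for Piecewise Composite Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Luo and Tseng proved that the iterates of the coordinate descent method converge when the feasible set is a box and the cost has the form $g(E^Tx)+\langle b,x\rangle$, with $g$ convex, smooth and positively curved at the solution. We extend their theorem to a class of nondifferentiable, nonconvex costs and to constraints that couple the variables. The cost is required to be continuous and to have the above form, with $g$ strongly convex and $\nabla g$ Lipschitz continuous, on each of finitely many polyhedra. The data may change from one polyhedron to the next. We show that every sequence of coordinate steps along which the cost strictly decreases has length $O(\sqrt\Delta+\Delta)$, where $\Delta$ is the total decrease. Hence, if the cost is bounded below, the iterates converge, whatever the feasible set and the order of the coordinates. For convex costs and polyhedral constraints, the same holds for exact block minimization with ties broken by the nearest minimizer. The limit need not be optimal. Examples show that convergence can fail if the pieces meet along curved boundaries, and that the rate can be slower than any prescribed power.

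KEY WORDS: Coordinate descent, nondifferentiable optimization, coupled constraints, piecewise linear-quadratic functions, finite length.

## 1. Introduction

Many optimization problems couple their variables through a constraint or a nondifferentiable term. Examples include total variation regularization, least absolute deviations regression, potential games with shared constraints, and the fitting of piecewise affine models. In the last example the cost is not even convex. Such problems are often attacked by adjusting one coordinate, or one block of coordinates, at a time.

The basic convergence theorem for this method is due to Luo and Tseng [LuT92]. It concerns the problem

$$\text{Minimize}\quad g(E^Tx)+\langle b,x\rangle\qquad\text{subject to}\quad l\le x\le c,\tag{1.1}$$

where $E$ has no zero row, and $g$ is strictly convex, twice continuously differentiable, and tends to infinity at the boundary of its domain. If an optimal solution $x^*$ exists and $\nabla^2g(E^Tx^*)$ is positive definite, then cyclic exact minimization converges to an optimal solution, even if the solution set is unbounded. The journal version of that paper adds a linear rate and other orders of relaxation. The analysis has been carried to other descent methods [LuT93], to global rates [WaL14], and to costs with a *separable* nondifferentiable term [TsY09]. For nonconvex costs whose coupling term is smooth, convergence of bounded iterates follows from sufficient decrease and the Kurdyka–Łojasiewicz inequality [ABS13], [XuY13]. Convexity and smoothness alone do not make exact minimization converge [BoP22].

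All of these convergence proofs bound a measure of stationarity by the lengths of recent steps. With nondifferentiable coupling there is no such bound, because the method can stop at a nonstationary point [War63]. The general results for that case assert only that limit points are coordinatewise minimizers [Tse01], [FPS11]. They leave open whether the iterates converge.

Two earlier results come closest to this question. Güntürk and Thao [GuT19] proved that relaxed projections onto finitely many subspaces of a Euclidean space, taken in any order, have summable displacements. This amounts to coordinate descent on a least squares cost. Voráček and Werner [VoW24] proved finite length for a version of coordinate descent on convex piecewise affine costs, under a boundedness assumption. [Their version also makes moves that leave the cost unchanged, and is not covered here.]

In this paper we prove convergence for every continuous cost that is bounded below and has the form (1.1), with $g$ strongly convex and $\nabla g$ Lipschitz continuous, *on each of finitely many polyhedra*. The only condition on a step is that the cost strictly decrease along it. We deduce a theorem on exact minimization for convex problems. It contains the convergence theorem of [LuT92] and allows any convex piecewise linear-quadratic term in place of $\langle b,x\rangle$. It also allows either any closed convex set in place of the box, or any polyhedron together with overlapping blocks. To our knowledge, convergence has not been established before in either generality. The main difficulty is that no optimal or stationary value is available against which to measure progress. We construct a substitute for each set of moves that can become slow simultaneously (Lemma 2), and argue by induction on that set.

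## 2. Algorithm Description and Convergence Results

Consider the problem

$$\text{Minimize}\quad f(x)\qquad\text{subject to}\quad x\in\mathcal X,\tag{P}$$

where $\mathcal X\subseteq\Re^n$. By a polyhedron we mean an intersection of finitely many closed half-spaces.

**Definition.** A function $f:\mathcal P\to\Re$ is *piecewise composite* on $\mathcal P\subseteq\Re^n$ if $\mathcal P$ is a union of nonempty polyhedra $P_1,\dots,P_K$, called *cells*, and

$$f(x)=f_k(x):=g_k(E_k^Tx)+\langle b_k,x\rangle,\qquad\forall x\in P_k.\tag{2.1}$$

Here $E_k$ is a matrix, $b_k$ is a vector, $g_k$ is differentiable on an open set containing $E_k^TP_k$, and, for some positive scalars $\sigma$ and $L$ and all $t,t'\in E_k^TP_k$,

$$\langle\nabla g_k(t)-\nabla g_k(t'),t-t'\rangle\ge\sigma\|t-t'\|^2,\qquad\|\nabla g_k(t)-\nabla g_k(t')\|\le L\|t-t'\|.\tag{2.2}$$

The cells may overlap, be unbounded, or have empty interior, and $E_k$ may be zero. Since the cells are closed, $f$ is continuous on $\mathcal P$. It need not be convex or differentiable. By intersecting cells we see that the class is closed under addition, under restriction to a polyhedron, and under composition with a continuous piecewise affine map.

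Fix a finite set $\mathcal D$ of unit vectors. The coordinate descent method corresponds to the coordinate vectors and their negatives. Starting from $x^0\in\mathcal X$, we iterate as follows.

**Coordinate Descent Iteration.** Either set $x^{r+1}=x^r$, or choose $d^r\in\mathcal D$ and $\alpha_r>0$ such that

$$x^{r+1}=x^r+\alpha_rd^r,\qquad[x^r,x^{r+1}]\subseteq\mathcal X,\qquad f\text{ is strictly decreasing along }[x^r,x^{r+1}].\tag{2.3}$$

Neither the order of the directions nor the stepsizes are otherwise restricted. If $f$ and $\mathcal X$ are convex, then a move to the nearest minimizer on a line parallel to $d^r$ is of this kind, and so is any under-relaxation of it. If $f$ is not convex, a step may stop at the first local minimizer it meets, but may not cross a hill. Our main result is the following.

**Theorem 1.** Let $f$ be piecewise composite on $\mathcal P$. There is a constant $\kappa$, depending only on $f$ and $\mathcal D$, such that for every $\mathcal X\subseteq\mathcal P$, every sequence generated by (2.3), and all $s>r$,

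$$\sum_{j=r}^{s-1}\|x^{j+1}-x^j\|\le\kappa\Big(\sqrt{f(x^r)-f(x^s)}+f(x^r)-f(x^s)\Big).\tag{2.4}$$

In particular, if $f$ is bounded below on $\mathcal X$, then $\sum_r\|x^{r+1}-x^r\|<\infty$ and $\{x^r\}$ converges.

The functions $x^2$ and $x$ on $\Re$ show that both terms in (2.4) are needed.

For convex problems, the curvature condition on the smooth part can be localized and blocks can be allowed. Let

$$f(x)=g(E^Tx)+h(x),\tag{2.5}$$

where $E$ is any $n\times m$ matrix, and let $B_1,\dots,B_p$ be subspaces of $\Re^n$.

**Assumption A.**

(a) $g:\Re^m\to(-\infty,\infty]$ is convex and lower semicontinuous. Its effective domain $C_g$ is open, and $g$ is strictly convex and differentiable there.

(b) $h:\Re^n\to(-\infty,\infty]$ is convex, and its effective domain is a polyhedron on which $h$ is piecewise composite.

(c) $\mathcal X$ is closed and convex, and (P) has an optimal solution of finite cost.

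(d) Either every $B_i$ is one-dimensional, or $\mathcal X$ is a polyhedron.

**Block Minimization Iteration.** Given $x^r\in\mathcal X$ with $f(x^r)<\infty$, choose any index $i_r$ and let

$$x^{r+1}=\text{the point of }\ \arg\min\{f(x)\mid x\in\mathcal X\cap(x^r+B_{i_r})\}\ \text{ nearest to }x^r.\tag{2.6}$$

By Assumption A (d), the minimization is over a polyhedron. Lemma 3 below then shows that (2.6) is well defined and that $\{E^Tx^r\}$ stays in a compact subset of $C_g$.

**Assumption B.** Near at least one limit point of $\{E^Tx^r\}$, the function $g$ is strongly convex and $\nabla g$ is Lipschitz continuous.

Assumption B is automatic if $g$ has a continuous positive definite Hessian on $C_g$.

**Theorem 2.** Let $\{x^r\}$ be generated by (2.6), and let Assumptions A and B hold.

(a) We have $\sum_r\|x^{r+1}-x^r\|<\infty$, and the limit $x^\infty$ satisfies $\|x^r-x^\infty\|=O\big(\sqrt{f(x^r)-f(x^\infty)}\big)$.

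(b) Suppose also that $\mathcal X$ is defined by finitely many inequalities $c_j(x)\le0$, with each $c_j$ convex and real analytic on $\Re^n$ (for example, affine). Then $x^\infty$ minimizes $f$ over $\mathcal X\cap(x^\infty+B_i)$ for every $i$ that is chosen infinitely often.

To recover the convergence theorem of [LuT92], take $h$ linear, $\mathcal X$ a box, and the coordinate axes in cyclic order. By Lemma 2 of that paper, $E^Tx^r\to E^Tx^*$, so its Hessian hypothesis implies Assumption B. A coordinatewise minimizer of (1.1) satisfies the Kuhn–Tucker conditions, so $x^\infty$ is optimal.

Section 3 collects the tools, and Section 4 proves both theorems. Section 5 gives applications. Section 6 gives two extensions and two counterexamples.

Throughout, $\|\cdot\|$ is the Euclidean norm and $\operatorname{dist}(x,Q)$ is the distance from $x$ to $Q$. We write $u\lesssim v$ if $u\le Cv$ for a constant $C$ that depends only on $\mathcal D$ and the data in (2.1)–(2.2).

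## 3. Technical Preliminaries

We begin with a standard property of polyhedra.

**Lemma 1.** Let $Q_1,\dots,Q_j$ be nonempty polyhedra with intersection $Q$. If $Q\ne\emptyset$, there is a $\theta>0$ such that $\operatorname{dist}(x,Q)\le\theta\max_i\operatorname{dist}(x,Q_i)$ for all $x$. If $Q=\emptyset$, then $\inf_x\max_i\operatorname{dist}(x,Q_i)>0$.

**Proof:** The largest violation at $x$ of the inequalities defining the $Q_i$ is at most a constant times $\max_i\operatorname{dist}(x,Q_i)$. If $Q\neq\emptyset$, Hoffman's theorem [Hof52] bounds $\operatorname{dist}(x,Q)$ by a constant times this violation. If $Q=\emptyset$, the infimum of the violation is the value of a linear program, so it is attained and positive. **Q.E.D.**

Let $f$ be piecewise composite. A *type* is a pair $a=(k,d)$, where $d\in\mathcal D$ is parallel to the affine hull of $P_k$. Its *residual* is

$$\rho_a(x)=\operatorname{dist}(x,P_k)+|\langle\nabla f_k([x]_k^+),d\rangle|,\qquad x\in\Re^n,$$

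where $[x]_k^+$ is the projection of $x$ onto $P_k$. Thus, where $\rho_a$ is large, a move of type $a$ is either unavailable or steep. For a nonempty set $S$ of types, let

$$\rho_S=\max_{a\in S}\rho_a,\qquad\mathcal P_S=\bigcup_{(k,d)\in S}P_k.$$

All residuals are Lipschitz continuous with the constant $M=1+L\max_k\|E_k\|^2$. We call $S$ *critical* if $\inf_x\rho_S(x)=0$.

A *descent segment of type* $a=(k,d)$ is a segment $[y,z]\subseteq P_k$ such that $z-y$ is a positive multiple of $d$ and $f$ strictly decreases along it. Since $f_k$ is convex on the segment, its slope is negative at interior points. Therefore

$$\rho_a>0\ \text{ on }(y,z),\qquad f(y)-f(z)=\int_0^{\|z-y\|}\rho_a(y+\tau d)\,d\tau.\tag{3.1}$$

A *chain* is a finite list of descent segments $[y^1,z^1],\dots,[y^q,z^q]$, each labeled with a type. Consecutive segments need not join. The *length*, *drop* and *gap* of the chain are

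$$\ell=\sum_i\|z^i-y^i\|,\qquad\Delta=\sum_i\big(f(y^i)-f(z^i)\big),\qquad J=\sum_{i<q}\|y^{i+1}-z^i\|.$$

The next lemma supplies a function that plays the role of "cost minus optimal cost" for the moves in $S$. It may take negative values.

**Lemma 2.** For every critical $S$, there exist a function $\delta:\mathcal P_S\to\Re$ and a constant $\omega>0$ such that:

(a) $|\delta(x)|\le\omega\rho_S(x)^2$ for all $x\in\mathcal P_S$;

(b) $|\delta(x')-\delta(x)|\le\omega(\rho_S(x)+\|x'-x\|)\|x'-x\|$ for all $x,x'\in\mathcal P_S$;

(c) $\delta(y)-\delta(z)=f(y)-f(z)$ for every descent segment $[y,z]$ with type in $S$.

The proof is given in Appendix A. The remaining two lemmas are needed only for Theorem 2.

**Lemma 3.** Let $f$ be given by (2.5) and let Assumption A hold.

(a) For each $\zeta\in\Re$, the set $\{E^Tx\mid x\in\mathcal X,\ f(x)\le\zeta\}$ lies in a compact subset of $C_g$.

(b) If a polyhedron $Y\subseteq\mathcal X$ contains a point of finite cost, then the minimizers of $f$ over $Y$ form a nonempty closed convex set, on which $E^Tx$ is constant.

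**Proof:** (a) Let $x^*$ be optimal and let $t^*=E^Tx^*$. Optimality along $[x^*,x]$ and the convexity of $h$ give $h(x)-h(x^*)\ge-\langle\nabla g(t^*),E^Tx-t^*\rangle$ for all $x\in\mathcal X$. Hence $f(x)-f(x^*)\ge G(E^Tx)$, where

$$G(t)=g(t)-g(t^*)-\langle\nabla g(t^*),t-t^*\rangle.$$

The closed convex function $G$ has a unique minimizer, so its level sets are compact [Roc70, Corollary 8.7.1]. They lie in $C_g$.

(b) To prove existence we may assume that $Y$ lies in one cell of $h$, where $h(x)=g_k(E_k^Tx)+\langle b_k,x\rangle$. The image $\Omega$ of $Y$ under $x\mapsto(E^Tx,E_k^Tx,\langle b_k,x\rangle)$ is a polyhedron. Since $f$ is bounded below on $Y$, the vector $(0,0,-1)$ is not a recession direction of $\Omega$. Some inequality defining $\Omega$ therefore bounds the third component below by an affine function of the first two.

Along a minimizing sequence, the first component stays in a compact subset of $C_g$ by (a). The quadratic growth of $g_k$ then bounds the second component, and hence the third. A limit point in $\Omega$ yields a minimizer. The other claims follow because $f$ is closed and convex and $g$ is strictly convex. **Q.E.D.**

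**Lemma 4.** Let $Y$ be defined by finitely many convex real analytic inequalities on $\Re^n$, let $f:Y\to\Re$ be convex and continuous, and let $B$ be a subspace. If $y^j\to y$ and each $y^j\in Y$ minimizes $f$ over $Y\cap(y^j+B)$, then $y$ minimizes $f$ over $Y\cap(y+B)$.

**Proof:** Let $v\in B$ satisfy $y+v\in Y$, and let $c\le0$ be one of the inequalities. If $c(y+v/2)<0$, then $c(y^j+v/2)<0$ for large $j$. Otherwise $c$ vanishes on $[y,y+v]$ by convexity, and on the whole line through this segment by analyticity. Then $c$ is constant on every parallel line [Roc70, Corollary 8.6.1], so $c(y^j+v/2)=c(y^j)\le0$.

Thus $y^j+v/2\in Y$ for large $j$, and so $f(y^j)\le f(y^j+v/2)$. In the limit, $f(y)\le f(y+v/2)\le\frac12f(y)+\frac12f(y+v)$. **Q.E.D.**

## 4. Convergence Analysis

We bound the length of a chain by induction on its set of types. Induction over subfamilies is familiar from the study of products of projections [Mes96], [GuT19], and measuring length by a square root of the cost is an idea of Łojasiewicz [Loj63]. Here the types removed in the induction become gaps, and the square root is a signed one, applied to the function of Lemma 2.

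**Lemma 5.** For every set $S$ of types there is a constant $\kappa_S$ such that every chain with types in $S$ and length $\ell\le1$ satisfies $\ell\le\kappa_S(\sqrt\Delta+J)$.

**Proof:** The claim is trivial for $S=\emptyset$. Let $S\ne\emptyset$, and suppose that it holds with a constant $\kappa'$ for all proper subsets of $S$. Write $\rho=\rho_S$.

Trimming both ends of every segment slightly changes $\ell$, $\Delta$ and $J$ arbitrarily little. By (3.1), we may therefore assume that $\rho$ has a positive lower bound on the chain. No constant below depends on this bound.

Let $\eta=1/(4M)$. Splitting segments where necessary, cut the chain into consecutive nonempty subchains $\Gamma_0,\dots,\Gamma_N$ as follows. If $u^j$ is the first point of $\Gamma_j$ and $\rho_j=\rho(u^j)$, then the length $\ell_j$ of $\Gamma_j$ satisfies

$$\ell_j=\eta\rho_j\quad(j<N),\qquad\ell_N\le\eta\rho_N.$$

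The lower bound on $\rho$ makes $N$ finite. Let $\Delta_j$ be the drop of $\Gamma_j$. Let $J_j$ be its gap plus, if $j<N$, the distance from its last point to $u^{j+1}$. Then $\sum_j\Delta_j=\Delta$ and $\sum_jJ_j=J$. The points of $\Gamma_j$, and also $u^{j+1}$, are within $\ell_j+J_j$ of $u^j$. In particular,

$$\rho_{j+1}\le\tfrac54\rho_j+MJ_j,\qquad j<N.\tag{4.1}$$

*Step 1: a single subchain.* We claim that, with $\lambda=2\kappa'+1$,

$$\ell_j\le\lambda(\sqrt{\Delta_j}+J_j),\qquad j=0,\dots,N.\tag{4.2}$$

This is clear if $J_j\ge\ell_j$. Otherwise $\Gamma_j$ lies within $\rho_j/(2M)$ of $u^j$. Choose $a\in S$ with $\rho_a(u^j)=\rho_j$, so that $\rho_a\ge\rho_j/2$ on $\Gamma_j$. Let $\ell'$ be the total length of the segments of $\Gamma_j$ labeled $a$. Since $\ell'\le\rho_j/2$, (3.1) gives $(\ell')^2\le\ell'\rho_j/2\le\Delta_j$.

Deleting these segments leaves a chain with types in $S\setminus\{a\}$, drop at most $\Delta_j$, and gap at most $J_j+\ell'$. Hence

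$$\ell_j\le\ell'+\kappa'(\sqrt{\Delta_j}+J_j+\ell'),$$

which proves (4.2).

*Step 2: $S$ is not critical.* Since $\ell\le1$, we have $N\le1/(\eta\inf_{\Re^n}\rho)$. Summing (4.2) gives $\ell\le\lambda(\sqrt{(N+1)\Delta}+J)$, as required.

*Step 3: $S$ is critical.* Take $\delta$ and $\omega$ from Lemma 2, and define $\phi_j$ by $\phi_j|\phi_j|=\delta(u^j)$. By Lemma 2 (a),

$$|\phi_j|\le\sqrt\omega\,\rho_j.\tag{4.3}$$

Let $\alpha=\eta/(2\lambda)$, $\epsilon=\min\{\alpha,\alpha^2/(4\omega)\}$ and $\beta=\alpha^2/(5\sqrt\omega)$. Fix $j<N$.

Suppose first that $J_j\le\epsilon\rho_j$. Then (4.2) gives $\sqrt{\Delta_j}\ge\alpha\rho_j$. Moreover, $J_j\le\rho_j/2$, and $\rho\le\frac32\rho_j$ on $\Gamma_j$ and at $u^{j+1}$. Applying Lemma 2 (c) to the segments and Lemma 2 (b) to the jumps between them, we obtain

$$\delta(u^j)-\delta(u^{j+1})\ge\Delta_j-2\omega\rho_jJ_j\ge\tfrac12\alpha^2\rho_j^2.$$

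For real $s\ge t$ we have $s|s|-t|t|\le(|s|+|t|)(s-t)$. Since $|\phi_j|+|\phi_{j+1}|\le\frac52\sqrt\omega\rho_j$, it follows that $\phi_j-\phi_{j+1}\ge\beta\rho_j$.

Suppose instead that $J_j>\epsilon\rho_j$. By (4.1) and (4.3), each of $\rho_j$, $|\phi_j|$ and $|\phi_{j+1}|$ is then at most a constant times $J_j$.

Thus there is a constant $C$ such that, in both cases,

$$\beta\rho_j\le\phi_j-\phi_{j+1}+CJ_j.$$

Summing over $j<N$ and using (4.3) yields

$$\ell\le\eta\sum_{j=0}^N\rho_j\lesssim\rho_0+\rho_N+J.$$

If $N\ge1$, then (4.2) gives $\rho_0+\rho_{N-1}\lesssim\sqrt\Delta+J$, and (4.1) gives the same bound for $\rho_N$. If $N=0$, the claim is (4.2) itself. **Q.E.D.**

**Lemma 6.** There is a constant $\kappa$ such that every chain satisfies $\ell\le\kappa(\sqrt\Delta+\Delta+J)$.

**Proof:** Let $\kappa_0$ be the constant of Lemma 5 for the set of all types. Only the case $\ell>1$ remains. Cut from the chain $\lfloor\ell\rfloor$ consecutive subchains of length 1. The drop $\Delta'$ and the gap $J'$ of each satisfy

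$$1\le\kappa_0(\sqrt{\Delta'}+J')\le\tfrac12+\tfrac12\kappa_0^2\Delta'+\kappa_0J'.$$

Summing gives $\ell\le2\lfloor\ell\rfloor\le2\kappa_0^2\Delta+4\kappa_0J$. **Q.E.D.**

**Proof of Theorem 1:** Each cell meets a step $[x^j,x^{j+1}]$ in a closed, possibly empty, subsegment. Cutting at all endpoints of these subsegments divides a nonzero step into finitely many descent segments. The path from $x^r$ to $x^s$ thus becomes a chain with drop $f(x^r)-f(x^s)$ and gap zero. Lemma 6 gives (2.4). **Q.E.D.**

A block step can point in any direction of its subspace, so Theorem 1 does not apply to it directly. We replace it by a descent sequence that uses finitely many directions, in the spirit of Rockafellar's elementary vectors [Roc69].

**Lemma 7.** Let $f$ be convex and piecewise composite on a polyhedron $\mathcal P$. There is a constant $\kappa$ such that every finite or infinite sequence generated by (2.6) with $\mathcal X=\mathcal P$ satisfies (2.4).

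**Proof:** Let $\mathcal N$ consist of the normals of the inequalities defining the cells, the coordinate vectors, and their negatives. There are finitely many cones

$$\{v\in B_i\mid\langle u,v\rangle\le0\ \ \forall u\in\mathcal N'\},\qquad1\le i\le p,\quad\mathcal N'\subseteq\mathcal N,\tag{4.4}$$

and each is generated by finitely many unit vectors. Let $\mathcal D$ consist of all these generators and their negatives.

Consider a step (2.6) from $x$ to $x^+\neq x$ in the subspace $B_i$. Let $Y$ be the set of points of $\mathcal P\cap(x+B_i)$ whose coordinates all lie between the corresponding coordinates of $x$ and $x^+$. Every point of the polytope $Y$ other than $x^+$ is strictly nearer to $x$ than $x^+$ is. Hence $x^+$ is the only minimizer of $f$ over $Y$.

Starting from $x$, minimize $f$ over $Y$ along the directions of $\mathcal D$ in cyclic order, always taking the nearest minimizer. These steps are of the form (2.3). By Theorem 1 they converge to some $y\in Y$. By Lemma 4, $y$ minimizes $f$ over $Y$ along every direction of $\mathcal D$.

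We claim that $y=x^+$. If not, some cell $P_k$ contains an initial piece of $[y,x^+]$, and convexity gives

$$\langle\nabla f_k(y),x^+-y\rangle\le f(x^+)-f(y)<0.$$

The cone of feasible directions of $P_k\cap Y$ at $y$ contains $x^+-y$ and has the form (4.4). One of its generators $d\in\mathcal D$ therefore satisfies $\langle\nabla f_k(y),d\rangle<0$. A short move along $d$ stays in $P_k\cap Y$ and lowers $f$, a contradiction.

Now replace each step from $x^j$ to $x^{j+1}$, $r\le j<s$, by such a sequence, stopped within $\epsilon$ of $x^{j+1}$. The result is a chain with

$$\ell\ge\sum_{j=r}^{s-1}\|x^{j+1}-x^j\|-(s-r)\epsilon,\qquad\Delta\le f(x^r)-f(x^s),\qquad J\le(s-r)\epsilon.$$

Apply Lemma 6 and let $\epsilon\to0$. **Q.E.D.**

**Proof of Theorem 2:** Let $\bar t$ be the limit point in Assumption B. Choose $\epsilon>0$ so that the cube $U=\{t\mid\|t-\bar t\|_\infty\le3\epsilon\}$ lies in $C_g$ and $g$ satisfies (2.2) on $U$. Then $f$ is convex and piecewise composite on the polyhedron

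$$\mathcal P=\{x\mid h(x)<\infty,\ E^Tx\in U\}.$$

Call (2.6), with $\mathcal X\cap\mathcal P$ in place of $\mathcal X$, the *restricted iteration*. It is well defined by Lemma 3 (b). All of its sequences satisfy (2.4) with one constant $\kappa$. This follows from Theorem 1 if the $B_i$ are one-dimensional, and from Lemma 7, applied to $\mathcal X\cap\mathcal P$, if $\mathcal X$ is a polyhedron.

Let $f^\infty=\lim_rf(x^r)$ and $\Delta_r=f(x^r)-f^\infty$. Choose $r$ such that

$$\|E^Tx^r-\bar t\|\le\epsilon,\qquad\|E\|\,\kappa(\sqrt{\Delta_r}+\Delta_r)\le\epsilon.$$

We show by induction that $x^r,x^{r+1},\dots$ is generated by the restricted iteration. Suppose this holds up to $x^s$, and let $\tilde x$ be the next restricted iterate for the index $i_s$. Since $f(\tilde x)\ge f(x^{s+1})\ge f^\infty$, (2.4) gives $\|E^T\tilde x-\bar t\|\le2\epsilon$. Thus $E^T\tilde x$ is interior to $U$, so $\tilde x$ is a local, and hence global, minimizer of $f$ over $\mathcal X\cap(x^s+B_{i_s})$. By Lemma 3 (b), all such minimizers have the same image under $E^T$, so they all lie in $\mathcal P$. The two sets of minimizers coincide, and $\tilde x=x^{s+1}$.

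Hence (2.4) holds from $r$ on, and the iterates converge to some $x^\infty\in\mathcal X\cap\mathcal P$. By continuity, $f(x^\infty)=f^\infty$. This proves (a).

For (b), apply Lemma 4 with $Y=\mathcal X\cap\mathcal P$ to the iterates that follow a step in $B_i$. It shows that $x^\infty$ minimizes $f$ over $Y\cap(x^\infty+B_i)$. Since $E^Tx^\infty$ is interior to $U$, convexity allows us to replace $Y$ by $\mathcal X$. **Q.E.D.**

## 5. Applications to Piecewise Quadratic Programming, Entropy Optimization and Nonconvex Fitting

First, let $h$ be a convex *piecewise linear-quadratic* function. This means that its effective domain is a polyhedron, divided into finitely many polyhedra on each of which $h$ is a polynomial of degree at most two. Each polynomial is convex on the affine hull of its cell. After composition with the projection onto that hull, it takes the form $\|E_k^Tx\|^2+\langle b_k,x\rangle+\text{constant}$. Hence $h$ satisfies Assumption A (b).

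Taking $E=0$ and $g(t)=\|t\|^2$ in Theorem 2, we conclude that *for every convex piecewise linear-quadratic function that has a minimizer, the iteration (2.6) converges, for any blocks and any order*. This covers convex quadratic programs, least absolute deviations, anisotropic total variation, and terms such as $\|Ax\|_1^2$ and $\|Ax\|_\infty^2$. It also covers potential games with a convex quadratic potential that is bounded below under shared linear constraints. If every player moves infinitely often, the nearest best responses converge to a generalized Nash equilibrium (cf. [FPS11]).

Next, consider the minimization of $\sum_jy_j\log y_j+\varphi(Ey)$ over $y\ge0$, where $\varphi$ is convex and piecewise linear-quadratic. The dual problem is

$$\text{Minimize}\quad\sum_je^{(E^Tx)_j-1}+\varphi^*(-x).$$

The conjugate $\varphi^*$ is again piecewise linear-quadratic [RoW98, Theorem 11.14], and the exponential term has a positive definite Hessian as a function of $E^Tx$. Thus, if the dual has a solution, the iterates (2.6) converge. In the entropy problems of [LuT92], $\varphi^*$ is linear on a box, whereas here it need not be separable.

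The limit in these examples need not be optimal. It is optimal if $\mathcal X$ is a polyhedron and the subspaces used infinitely often contain generators of all cones of feasible directions of the sets $P_k\cap\mathcal X$, where the $P_k$ are the cells of $h$. This follows from Theorem 2 (b) and the argument that gave $y=x^+$ in Lemma 7.

Finally, let

$$f(x)=\|\Phi(x)-z\|^2+\pi(x),$$

where $\Phi:\Re^n\to\Re^m$ and $\pi:\Re^n\to[0,\infty)$ are continuous and piecewise affine. Examples are real phase retrieval from amplitudes, max-affine regression, and fitting the input, or the weights of one layer, of a ReLU network. The cost is piecewise composite and nonnegative. By Theorem 1, every sequence generated by (2.3) converges, on any feasible set. No proximal term and no boundedness assumption are needed.

## 6. Extensions and Limitations

Because Lemma 6 allows gaps, the convergence in Theorem 1 survives summable errors.

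**Proposition 1.** Let $f$ be piecewise composite and bounded below on $\mathcal P$, and let $x^0\in\mathcal P$. Suppose that each $x^{r+1}\in\mathcal P$ is within $\epsilon_r$ of a point obtained from $x^r$ by (2.3), with $\mathcal X=\mathcal P$, and that $\sum_r\epsilon_r<\infty$. Then $\sum_r\|x^{r+1}-x^r\|<\infty$.

**Proof:** By Lemma 1, sufficiently close points $x,x'\in\mathcal P$ lie in cells that share a point within $O(\|x-x'\|)$ of $x$. The gradients grow at most linearly on the cells, so $|f(x)-f(x')|\le C(1+\|x\|)\|x-x'\|$ for such points.

Fix $r$ so large that this applies to all later errors and that $\epsilon=\sum_{j\ge r}\epsilon_j$ satisfies $4\kappa C\epsilon\le1$. The unperturbed steps between $r$ and $s$ form a chain with $J\le\epsilon$ and

$$\Delta\le f(x^r)-\inf f+C(1+\|x^r\|+\ell+\epsilon)\epsilon.$$

Lemma 6 gives $\ell\le\kappa(1+2\Delta+\epsilon)$. The coefficient of $\ell$ on the right is at most $1/2$, so $\ell$ is bounded independently of $s$. **Q.E.D.**

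Convexity of the individual pieces cannot simply be dropped, since Powell's cycling example [Pow73] is quadratic on each of finitely many boxes. Among such functions, however, failure is exceptional.

**Proposition 2.** Let $f:\mathcal P\to\Re$ agree with a polynomial of degree at most two, not necessarily convex, on each of finitely many polyhedra whose union is $\mathcal P$. Then, for all but finitely many $\gamma\in\Re$, the conclusion of Theorem 1 holds for $f+\gamma\|\cdot\|^2$.

**Proof:** Write the perturbed function in the form (2.1) with $E_k=I$ and $b_k=0$. The first inequality in (2.2) was used only to prove (3.1) and inequality (A.5) of Appendix A. Relation (3.1) remains true, because the slope along a descent segment is affine, nonpositive and not identically zero.

For (A.5) we use the notation of Appendix A. For each $S$ whose cells have a common point, let $W=\{v\in\mathcal L_0\mid\Lambda_0v\in V\}$. This subspace does not depend on $\gamma$. Let $Q$ be the Hessian of one perturbed piece $f_k$, $k\in\mathcal K$. The form $Q$ is degenerate on $W$ for only finitely many $\gamma$. Exclude these values, for all $S$.

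If $\Pi_W$ is the projection onto $W$, then $v\mapsto((I-\Pi)\Lambda_0v,\ \Pi_WQv)$ is now injective on $\mathcal L_0$. For $y,y'\in F$ and $u\in W$, (A.2) gives

$$\langle Q(y-y'),u\rangle=\langle\Pi w(y)-\Pi w(y'),\Lambda_0u\rangle.$$

Hence $\|\Pi_WQ(y-y')\|\lesssim\rho(y)+\rho(y')$ by (A.3), and injectivity yields (A.5). **Q.E.D.**

The next result shows that the cells cannot be replaced by sets with curved boundaries, and that the linear rate known for (1.1) does not extend to coupled constraints. Its proof is in Appendix B.

**Proposition 3.**

(a) There is a cost $g(E^Tx)$ on $\Re^4$, with $g$ the maximum of four strongly convex quadratics on $\Re^2$, and a starting point from which cyclic exact coordinate minimization drives the cost to its minimum value while $\|x^r\|\to\infty$.

(b) For every $\epsilon>0$, there are a strongly convex quadratic, a polytope in $\Re^6$, and a starting point for which cyclic exact coordinate minimization satisfies $\|x^r-x^\infty\|\ge r^{-\epsilon}$ for infinitely many $r$.

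Part (a) also shows that Assumption A (d) cannot be omitted. Indeed, minimizing $z$ over the convex set $\{(x,z)\mid g(E^Tx)\le z\}$ with the blocks $(x_i,z)$ reproduces the divergent sequence.

## Appendix A. Proof of Lemma 2

We first construct a map $\xi$ that is unchanged by the moves in $S$. We then define $\delta$ by subtracting from $f$ a suitable function of $\xi$.

Write $\rho=\rho_S$, let $\mathcal K$ be the set of cell indices that occur in $S$, and let $F=\bigcap_{k\in\mathcal K}P_k$. Since $S$ is critical, Lemma 1 shows that $F\neq\emptyset$. It also shows, with the Lipschitz continuity of $\rho$, that the projection $\bar x$ of any $x$ onto $F$ satisfies

$$\|x-\bar x\|+\rho(\bar x)\lesssim\rho(x).\tag{A.1}$$

In particular, $\inf_F\rho=0$. After a translation we may assume that $0\in F$. Let $\mathcal L_k$ be the linear span of $P_k$, and let $\mathcal L_0$ be that of $F$. Below, $k$ and $l$ range over $\mathcal K$.

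*Step 1: a common gradient for all pieces.* Consider the real functions on $\mathcal P_S$ that agree with a linear function on each $P_k$. They form a finite-dimensional vector space. Let $\Lambda:\mathcal P_S\to\Re^\nu$ be a map whose components are a basis of this space. On $P_k$, it agrees with a unique linear map $\Lambda_k:\mathcal L_k\to\Re^\nu$. These maps have a common restriction $\Lambda_0$ to $\mathcal L_0$. Their ranges together span $\Re^\nu$, because the components of $\Lambda$ are linearly independent.

Let $y\in F$ and $x\in P_k\cap P_l$. The functions $f_k$ and $f_l$ agree on $[y,x]$ and on $[y,0]$, so $\langle\nabla f_k(y),x\rangle=\langle\nabla f_l(y),x\rangle$. The linear functions $\langle\nabla f_k(y),\cdot\rangle$ therefore fit together into an element of the above space. That is, there is a unique $w(y)\in\Re^\nu$ with

$$\langle w(y),\Lambda_kv\rangle=\langle\nabla f_k(y),v\rangle,\qquad\forall v\in\mathcal L_k,\ \forall k.\tag{A.2}$$

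Let $V$ be the span of $\{\Lambda_kd\mid(k,d)\in S\}$, let $\Pi$ be the orthogonal projection onto $V$, and set

$$\xi(x)=(I-\Pi)\Lambda(x),\qquad|v|_E=\max_k\|E_k^Tv\|.$$

The map $\xi$ is constant on every descent segment with type in $S$. For $y,y'\in F$ we have

$$\|w(y)-w(y')\|\lesssim|y-y'|_E,\qquad\|\Pi w(y)\|\lesssim\rho(y).\tag{A.3}$$

The first bound follows from (A.2) and (2.2), because the ranges of the $\Lambda_k$ span $\Re^\nu$. The second holds because $\rho(y)=\max_{(k,d)\in S}|\langle w(y),\Lambda_kd\rangle|$.

*Step 2: an error bound on $F$.* Let $Z$ be the null space of the seminorm $|v|_E+\|(I-\Pi)\Lambda_0v\|$ on $\mathcal L_0$. For $v\in Z$ and $y\in F$, (A.2) gives

$$\langle\Pi w(y),\Lambda_0v\rangle=\langle w(y),\Lambda_0v\rangle=\langle b_k,v\rangle.$$

The right side does not depend on $y$, and the left side can be made arbitrarily small, by (A.3) and $\inf_F\rho=0$. Hence both vanish. The seminorm is a norm on the orthogonal complement of $Z$ in $\mathcal L_0$, so

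$$|\langle\Pi w(y),\Lambda_0v\rangle|\lesssim\rho(y)\big(|v|_E+\|(I-\Pi)\Lambda_0v\|\big),\qquad\forall y\in F,\ \forall v\in\mathcal L_0.\tag{A.4}$$

Now let $y,y'\in F$, $v=y-y'$ and $\tau=\|\xi(y)-\xi(y')\|$. Applying (2.2) and (A.2) for an index $k$ that attains $|v|_E$, and then (A.3) and (A.4), we obtain

$$\begin{aligned}\sigma|v|_E^2&\le\langle w(y)-w(y'),\Lambda_0v\rangle\\&=\langle\Pi w(y)-\Pi w(y'),\Lambda_0v\rangle+\langle w(y)-w(y'),(I-\Pi)\Lambda_0v\rangle\\&\lesssim(\rho(y)+\rho(y'))(|v|_E+\tau)+|v|_E\,\tau.\end{aligned}$$

Solving this quadratic inequality gives

$$|y-y'|_E\lesssim\rho(y)+\rho(y')+\|\xi(y)-\xi(y')\|.\tag{A.5}$$

*Step 3: local approximations of $\delta$.* For $x\in\mathcal P_S$ and $y\in F$, let

$$R(x,y)=\rho(y)+\|\xi(x)-\xi(y)\|,\qquad\psi(x,y)=f(x)-f(y)-\langle w(y),\xi(x)-\xi(y)\rangle.$$

Suppose that $x\in P_k$. Then $\bar x$ and $y$ also lie in $P_k$, where $\xi$ is linear. From (A.1), and from (A.5) for the pair $\bar x,y$, we get

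$$R(x,\bar x)\lesssim\rho(x),\qquad|x-y|_E+|\bar x-y|_E+\|\xi(\bar x)-\xi(y)\|\lesssim\rho(x)+R(x,y).\tag{A.6}$$

By (A.2),

$$\psi(x,y)=\big[f_k(x)-f_k(y)-\langle\nabla f_k(y),x-y\rangle\big]+\langle\Pi w(y),\Lambda_k(x-y)\rangle.\tag{A.7}$$

The bracket is at most $\frac L2|x-y|_E^2$ in absolute value. In the last term, write $x-y=(x-\bar x)+(\bar x-y)$. Estimate the first part by (A.1) and (A.3), and the second by (A.4). With (A.6), this yields a constant $C_0$ such that

$$|\psi(x,y)|\le C_0\big(\rho(x)^2+R(x,y)^2\big).\tag{A.8}$$

Let $\Psi=\psi+(C_0+1)R^2$, and let $x'$ lie in the same cell $P_k$. On $[x,x']$, the gradient of the bracket in (A.7) has norm $\lesssim|x-y|_E+\|x'-x\|$. The last term of (A.7) has Lipschitz constant $\lesssim\rho(y)$, and $|R(x',y)-R(x,y)|\lesssim\|x'-x\|$. Using (A.6) again, we find

$$|\Psi(x',y)-\Psi(x,y)|\lesssim\big(\rho(x)+R(x,y)+\|x'-x\|\big)\|x'-x\|.\tag{A.9}$$

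*Step 4: the function $\delta$.* In the manner of McShane's extension formula [McS34], define

$$\delta(x)=\inf_{y\in F}\Psi(x,y).$$

By (A.8) and (A.6), there is a constant $C_1$ with

$$\Psi(x,y)\ge R(x,y)^2-C_0\rho(x)^2,\qquad\Psi(x,\bar x)\le C_1\rho(x)^2.$$

This proves (a). Since $\Psi(x,y)-f(x)$ depends on $x$ only through $\xi(x)$, so does $\delta(x)-f(x)$. This proves (c).

The infimum defining $\delta(x)$ may be restricted to those $y$ with $\Psi(x,y)\le C_1\rho(x)^2$, and these satisfy $R(x,y)\lesssim\rho(x)$. For $x,x'$ in one cell, (A.9) therefore gives

$$\delta(x')-\delta(x)\lesssim(\rho(x)+\|x'-x\|)\|x'-x\|.$$

Exchanging $x$ and $x'$ and using the Lipschitz continuity of $\rho$ proves (b) in this case.

Finally, let $x\in P_k$ and $x'\in P_l$, and let $z$ be the projection of $x$ onto $P_k\cap P_l$. Lemma 1 gives $\|x-z\|\lesssim\|x-x'\|$. Adding the estimates for the pairs $x,z$ and $z,x'$ proves (b) in general. **Q.E.D.**

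## Appendix B. Proof of Proposition 3

(a) Let $f(x)=g(x_4-x_2,\ x_1-x_3)$, where

$$g(u,v)=\max\big\{|u|+u^2+(v-2u)^2,\ \ |v|+v^2+(u+2v)^2\big\}.$$

This $g$ is the maximum of four strongly convex quadratics, its minimum value is $g(0,0)=0$, and $g(-v,u)=g(u,v)$.

Fix $u=s>0$. For $v\ge0$, the first expression minus the second equals $s-v+4s^2-8sv-4v^2$. This is positive at $v=0$ and negative at $v=s$, so it vanishes at some $s'\in(0,s)$. The first expression strictly decreases in $v$ for $v\le2s$, and the second strictly increases for $v\ge0$. Hence $s'$ is the unique minimizer of $g(s,\cdot)$, and

$$s-s'=8ss'-4(s^2-s'^2)\le8ss'.\tag{B.1}$$

Let $s_0=1$ and $s_{j+1}=(s_j)'$. The equality in (B.1) shows that the decreasing sequence $\{s_j\}$ has limit zero. The inequality gives $1/s_{j+1}\le1/s_j+8$, so $s_j\ge1/(8j+1)$.

Start from $x^0=(0,0,0,1)$. By the symmetry of $g$, successive steps produce the arguments

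$$(s_0,s_1),\ (-s_2,s_1),\ (-s_2,-s_3),\ (s_4,-s_3),\ (s_4,s_5),\ \dots$$

Thus $f(x^r)\to0$. For $j\ge2$, the $j$-th step increases its coordinate by $s_{j-2}+s_j$, so every coordinate tends to $+\infty$.

(b) Choose an integer $q\ge2$ with $1/\log_2q\le\epsilon$, and let $\theta=1/(2q)$. Let $\mathcal X$ be the set of $x\ge0$ for which the following quantities are nonnegative:

$$\begin{aligned}y_1&=1-x_1+x_4/2,&y_3&=1-x_1-x_2+x_3+x_5,&y_5&=\theta x_2-x_4-x_5+x_6,\\y_2&=x_1-x_4,&y_4&=x_1-x_3,&y_6&=x_4-x_6.\end{aligned}$$

The identity

$$8y_1+6y_2+2y_3+3y_4+3y_5+4y_6=10-x_1-(2-3\theta)x_2-x_3-x_4-x_5-x_6$$

shows that $\mathcal X\subseteq[0,10]^6$. For $f(x)=\sum_i(x_i-10)^2$, each exact step therefore increases its coordinate as far as possible. The increments of $x_1,\dots,x_6$ are the current values of

$$\min\{y_1,y_3\},\quad y_3,\quad y_4,\quad\min\{y_2,y_5\},\quad y_5,\quad y_6.$$

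Start from $x^0=0$. We claim that the sweeps fall into stages $j=0,1,\dots$, where stage $j$ begins with $y=(a,0,c,0,0,0)$, $a=2^{-j}$ and $c=\theta^j$. This holds for $j=0$. From such a state the method proceeds as follows.

1. Each of the next $a/c=q^j$ sweeps increases $x_1$ and $x_3$ by $c$ and changes nothing else. This leads to $y=(0,a,c,0,0,0)$.
2. Each of the next $a/(\theta c)=2q^{j+1}$ sweeps increases $x_4$ and $x_6$ by $\theta c$. The only other change is that the first of them increases $x_2$ by $c$. This leads to $y=(a/2,0,0,0,\theta c,0)$.
3. One more sweep increases only $x_5$, by $\theta c$. This leads to $y=(a/2,0,\theta c,0,0,0)$.

The claim follows. For $j\ge1$, stage $j$ begins at an iteration $r_j\ge q^j$. From then on, $x_1$ still increases by $\sum_{i\ge j}2^{-i}$. Hence $\|x^{r_j}-x^\infty\|\ge2^{-j}\ge r_j^{-\epsilon}$. **Q.E.D.**
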